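# Sample, Audit, Shorten: Guided Language Model Inference That Survives Reward Hacking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for steering a language model with a process reward model (PRM) bound the total amount by which the PRM overestimates. One rare prefix with a runaway score voids them. We assume only that the PRM is within a constant factor of the truth along a $1-\varepsilon$ fraction of target responses, and that a target response has on average at most $\rho$ mis-scored one-step deviations. Everywhere else the PRM may be adversarial. For horizon $H$ and $\rho\le(\log H)^{0.99}$, we sample to total variation error $\varepsilon+\delta$, for any fixed $\delta>0$, with $H^{2+o(1)}$ queries. The error, the exponent and the range of $\rho$ are each essentially optimal. In contrast, Sequential Monte Carlo can fail with every subexponential number of particles, even when $\varepsilon=0$ and $\rho\to0$.

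## 1 Introduction

Many inference-time algorithms let a process reward model (PRM) decide which partial generations to extend. Golowich et al. (2026a) proved that Sequential Monte Carlo (SMC) samples accurately when the distributions induced by the PRM cover the target. Rohatgi et al. (2025) proved related guarantees for backtracking. A learned PRM need not meet these conditions. Once a generation leaves familiar territory, its score can grow with no relation to its quality, and search exploits this. The phenomenon is known as *reward hacking* (Gao et al., 2023; Tiwari et al., 2026).

Mild errors and hacks call for opposite remedies. To correct constant-factor errors over $H$ steps, SMC uses about $H$ particles. A population of that size finds any flaw whose probability is well above $1/H$, and resampling then spreads the flaw to every particle. This leads to our question:

> *Can we sample efficiently with a PRM that is roughly right on most good generations and arbitrary everywhere else?*

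We show that we can, with essentially the number of queries needed when there are no hacks. This gives a positive answer to the question of Golowich et al. (2026a, Section 5) about guarantees that tolerate very large $\chi^2$-divergences.

### 1.1 Setting: Guided Generation with a Hackable Process Reward

A base model $\pi_{\rm ref}$ generates responses $a_{1:H}\in\mathcal A^H$, with $\mathcal A$ countable. Given a reward $r^\star\ge0$, the target is $\pi^\star(a_{1:H})\propto\pi_{\rm ref}(a_{1:H})r^\star(a_{1:H})$. The value of a prefix $x$ is $V^\star(x)=\mathbb E_{\pi_{\rm ref}}[r^\star\mid x]$, and we assume $0<V^\star(\bot)<\infty$ at the empty prefix. The PRM is a function $\widehat V\ge0$ that equals $r^\star$ on complete responses. A *query* draws one action from $\pi_{\rm ref}(\cdot\mid x)$ or evaluates $\widehat V(x)$.

Call a prefix *good* if, at every step along it, $\widehat V$ is within a factor $\kappa$ of $V^\star$ and $V^\star$ grows by a factor of at most $C_{\rm act}$. Draw a response from $\pi^\star$, and at each of its good prefixes draw one extra action from $\pi_{\rm ref}$. We use two parameters.

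- The **miss rate** $\varepsilon$ bounds the probability that the response is not good.
- The **hack rate** $\rho$ bounds the expected number of extra actions that lead to a prefix that is not good.

Both concern only prefixes within one step of a target response. Neither limits how large the errors are.

### 1.2 Theoretical Contributions: Robustness at Almost No Cost

**Contribution I: A sampler that survives reward hacking.**

**Theorem 1.1** (Corollary of Theorem 3.1). *Fix $\kappa,C_{\rm act}\ge1$ and $\delta,c\in(0,1)$. If $\rho\le(\log H)^{1-c}$, then $H^{2+o(1)}$ queries suffice to sample from a distribution $\widehat\mu$ with $D_{\rm TV}(\widehat\mu,\pi^\star)\le\varepsilon+\delta$.*

The hack rate does not appear in the error. Moreover, the algorithm never returns a response of reward zero. For binary rewards and $\varepsilon+\delta<1$, repeating it therefore finds a correct answer with probability tending to one, even if the PRM misses most of the target.

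**Contribution II: Shortening the horizon by auditing.** The algorithm merges many steps into one. It grows a small population, selects one line of descent, and *audits* that line by rerunning the process from its ancestors. A failed audit cannot simply reject the line, because a good prefix also fails when a hack lies below it. Instead, the merged step ends early. False alarms then cost time rather than accuracy. Recursion reduces the horizon to $(1+\rho)(\log H)^{o(1)}$, where rejection sampling is affordable.

**Contribution III: Matching limits.** No polynomial-query algorithm tolerates $\rho=\omega(\log H)$ or has error noticeably below $\varepsilon$ (Proposition 3.4). The exponent $2$ is necessary even when $\varepsilon=\rho=0$ (Golowich et al., 2026b). SMC can already fail at $\rho=H^{-1/4}$ (Proposition 3.5).

**Roadmap.** Section 2 gives the formal setting and Section 3 the algorithm and results. Appendix A discusses prior work. The other appendices contain the proofs.

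## 2 Preliminaries

**Assumption 2.1.** There is a prefix-closed set $\mathcal G\ni\bot$, unknown to the algorithm, with the following properties.

1. Every $x\in\mathcal G$ has $V^\star(x)/\kappa\le\widehat V(x)\le\kappa V^\star(x)$. Every $xa\in\mathcal G$ has $V^\star(xa)\le C_{\rm act}V^\star(x)$.
2. $\pi^\star(a_{1:H}\notin\mathcal G)\le\varepsilon$.
3. Writing $x_h=a_{1:h}$,
$$\mathbb E_{\pi^\star}\sum_{h<H:\,x_h\in\mathcal G}\ \mathbb E_{a\sim\pi_{\rm ref}(\cdot\mid x_h)}\Big[\mathbb I\{x_ha\notin\mathcal G\}\min\Big\{1,\frac{\widehat V(x_ha)}{\widehat V(x_h)}\Big\}\Big]\le\rho .$$

The minimum makes this weaker than the description in Section 1.1, since deviations with low scores count less. Throughout, $K=\lceil\kappa^2\rceil$.

**Systems.** The recursion operates on the following objects. For a function $F$ on the edges of a tree, $F(y\to z)$ denotes its product along the path from $y$ to $z$.

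**Definition 2.2.** A *system* is a countable tree with root $o$ and the following data.

- Each node is labelled by a prefix, and $o$ is labelled $\bot$. A node is *finished* if its label is a complete response. Its descendants then have the same label.
- There are edge weights $Q>0$, an integer $B$, and a randomized procedure called a *step*. A step from $z$ returns each child $z'$ with probability $Q(z,z')/B$, and otherwise returns nothing.
- Each edge has a known *discount* $\alpha\in(0,1]$. The system is *undiscounted* if $\alpha\equiv1$.
- For the analysis only, there is a substochastic kernel $P$ on the edges. The *target walk* starts at $o$, moves according to $P$, and dies with the leftover probability.

Write $P(z)=P(o\to z)$. A node is *clean* if $P(z)>0$ and *dirty* otherwise. We require that clean nodes have labels in $\mathcal G$ with $V^\star>0$, and we let $g(z)\in[1/\kappa,\kappa]$ be the ratio $V^\star/\widehat V$ at the label. We also require:

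- **(S1)** $Q(z,z')g(z')=\alpha(z,z')P(z,z')g(z)$ whenever $z'$ is clean.
- **(S2)** $\sum_{z\in\mathcal S}Q(o\to z)/\alpha(o\to z)\le g(o)\pi^\star(x)$ for every antichain $\mathcal S$ of finished nodes labelled $x$.

By (S1), for every clean $z$ below $y$,
$$Q(y\to z)\le K\,P(y\to z),\qquad\text{and}\qquad Q(y\to z)\ge P(y\to z)/K\ \text{ if the system is undiscounted.}\tag{1}$$

For clean $z$, let $\lambda(z)$ be the total weight of the edges from $z$ to dirty children. We track five quantities.

| Quantity | Definition |
|---|---|
| $\mathsf{len}$ | expected number of unfinished nodes on the target walk |
| $\mathsf{leak}$ | $\sum_zP(z)\lambda(z)$ |
| $\mathsf{debt}$ | expected sum of $\log(1/\alpha)$ along the target walk |
| $\mathsf{surv}$ | probability that the target walk never dies |
| $\mathsf{cost}$ | supremum over nodes of the expected work of a step |

**The base system.** Let $B_0=\lceil KC_{\rm act}\rceil$. On the prefix tree, set $\alpha\equiv1$ and
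$$Q(x,xa)=\pi_{\rm ref}(a\mid x)\min\{B_0,\widehat V(xa)/\widehat V(x)\},\qquad P(x,xa)=\pi^\star(a\mid x)\,\mathbb I\{xa\in\mathcal G\},$$
keeping only nodes reached by edges of positive weight. Attach to each complete response an infinite path with $Q=P=1$. A step draws $a$ and accepts it with the appropriate probability, using at most three queries.

The minimum does not change the weight of a clean edge, which gives (S1). It only lowers the other weights, which gives (S2). A dirty child of a clean node lies outside $\mathcal G$, so
$$\mathsf{len}\le H,\qquad\mathsf{leak}\le B_0\rho,\qquad\mathsf{debt}=0,\qquad\mathsf{surv}\ge1-\varepsilon.\tag{2}$$

**Operations.** We build new systems with four operations.

- *Mark.* Each non-root node receives a random mark, whose law may depend on the node and on the marks above it. The new tree has a node for each node and sequence of marks along its path. Both $Q$ and $P$ are multiplied by the probability of the mark.
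- *Delete.* Remove some nodes and their descendants.
- *Contract.* Keep only a set of *checkpoints*, which contains $o$ and has bounded gaps along every path. Multiply $Q$, $P$ and $\alpha$ along the paths between consecutive checkpoints.
- *Discount.* Multiply $Q$ and $\alpha$ on an edge by the same factor in $(0,1]$.

**Idealized operations.** Fix an integer $\iota\ge1$. Some subroutines below match their specification only up to total variation $2e^{-\iota/16}$. We analyze them as if they were exact, and remove this idealization in Appendix E. *Work* counts base steps and idealized operations.

## 3 Theoretical Analysis of Audited Sampling

### 3.1 Main Result

**Theorem 3.1.** *Fix $\kappa,C_{\rm act}\ge1$ and $\delta\in(0,1)$, and let $H$ be sufficiently large. Given these parameters and $\rho$, Algorithm 2 makes at most*
$$H^{2+o(1)}\cdot\exp\Big(\rho\cdot e^{O(\sqrt{\log\log H})}\Big)$$
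*queries. It returns either a response of positive reward or "fail". Under Assumption 2.1, its output law satisfies $D_{\rm TV}(\widehat\mu,\pi^\star)\le\varepsilon+\delta$.*

Hidden constants depend only on $\kappa,C_{\rm act},\delta$. The algorithm does not need to know $\varepsilon$.

### 3.2 Shortening the Horizon

A *round* has integer parameters $\ell\ge2$, $b\ge1$ and $1/\eta\ge1$. Put
$$L=\ell^b,\qquad S=4KL,\qquad\beta=4K/\eta.$$
In the *branching process* of a system, each particle takes $B$ independent steps, and the returned nodes are its children. The round gives each node two marks, a crowd and a verdict.

**Crowds.** Let $y_0$ be the latest checkpoint on a path $y_0,y_1,\dots,y_s$. We say that $y_s$ has *age* $s$. Its *crowd* consists of:

- $L-1$ independent branching processes started at $y_0$;
- for each $i<s$, the results of $B-1$ further steps from $y_i$, with their descendants.

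Thus each crowd extends the previous one. The mark records the number $c_t$ of crowd particles of age $t$, for $s\le t\le L$, up to the first entry that is at least $S$. That entry is recorded as $S$. The node $y_s$ is an *end* if $s=L$ or $c_s\ge S$.

**Verdicts.** For $1\le j\le b$, define $M_j$ on nodes marked with crowds as follows. If $y$ is an end or $\ell^j$ divides its age, then $M_j(y)=1$. Otherwise
$$M_j(y)=\ell^{-j}+\sum_{y'}Q(y,y')M_j(y').\tag{3}$$
This definition ignores verdicts. It measures how much the scores inflate below $y$ at time scale $\ell^j$.

The *level* of a node that is not an end is the least $k\ge1$ such that $\ell^k$ does not divide its age. To audit such a node, we use random estimates $\widehat M_j\in[M_j/2,2M_j]$, constructed in Appendix C.1.

- The node *passes* if $\widehat M_k\le6K$.
- Otherwise, it is *cut* if $\widehat M_j\ge\eta/(2K)$ for all $k\le j\le b$.
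- Otherwise, it is *deleted*. This cannot happen when $b=1$.

The checkpoints are the root, the ends and the cut nodes. Contracting gives the new system, whose step is Algorithm 1.

> **Algorithm 1: One step of the shortened system**
>
> **Input:** a checkpoint $z$.
> 1. Grow the branching process from $L$ particles at $z$. Stop at generation $L$, or at the first generation with more than $S$ particles.
> 2. Select at most one particle. Each particle of the stopping generation has probability $1/(2BS)$. Each earlier particle, other than the initial ones, has probability $1/(2BSL)$.
> 3. Follow its line of descent from $z$. The crowd of a particle is formed by the rest of its generation and their descendants. Audit the nodes in order, up to the first node $y$ that is an end or does not pass.
> 4. If $y$ exists and is a checkpoint, return it with probability $1/(2\beta M_b(y))$. Otherwise return nothing.

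**Lemma 3.2** (One round). *Apply a round to a system, assumed undiscounted if $b>1$. The result is a system with $B'=64K^2B/\eta$, and the following hold.*

1. *From any marked node, the first checkpoints at or below it have total weight at most $D=\beta(12K)^b$. Hence $\mathsf{leak}'\le KD\cdot\mathsf{leak}$.*
2. *$\mathsf{len}'\le2\,\mathsf{len}/L+2+20KBL^2\cdot\mathsf{leak}$.*
3. *$\mathsf{debt}'\le\mathsf{debt}$ and $\mathsf{surv}'\ge\mathsf{surv}-\eta$. If $b=1$, then $\mathsf{surv}'=\mathsf{surv}$.*
4. *$\mathsf{cost}'\le16KbB^2\iota\,\ell L^2\cdot\mathsf{cost}$.*

The main point is that $D$ does not depend on $\ell$. Without audits, a hack could multiply its weight by the population size.

### 3.3 Resetting the Leak

We need order $\log\log H$ rounds. Losing a constant factor in each would multiply the leak by a large power of $\log H$, which is too much. We therefore audit several rounds together from time to time and discount the edges that look inflated. The discounts are repaid at the end.

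**Lemma 3.3** (Reset). *Apply $r$ rounds with $b=\eta=1$ and lengths $L_1,\dots,L_r$ to a system $\mathcal C$. Let $\mathcal C'$ be the result and $c'$ the cost bound given by Lemma 3.2. Put $\Pi=\prod_iL_i$ and $\Delta=(64K^2)^rB$. By marking and discounting $\mathcal C'$, we obtain a system with $B''=8K$, with the same $\mathsf{len}$ and $\mathsf{surv}$ as $\mathcal C'$, and with*
$$\mathsf{leak}''\le4K^2\,\mathsf{leak}(\mathcal C),\qquad\mathsf{debt}''\le\mathsf{debt}(\mathcal C)+\Delta\log\Delta\cdot\mathsf{leak}(\mathcal C),\qquad\mathsf{cost}''\le4r\Delta^{r+1}\iota^2\Pi^2c'.$$

Let $u=\log\log H$. The parameters $\Theta$ and $\iota$ and the work budget are set in Appendix E.

> **Algorithm 2: Audited sampling**
> 1. Put $b=\lceil u^{1/4}\rceil$, $\ell=\lceil H^{1/b^2}\rceil$ and $\eta=1/\lceil4b/\delta\rceil$. Apply $b$ rounds with these parameters to the base system.
> 2. Put $r=\lceil2\sqrt u\rceil$, $n_0=\ell^{2b}$ and $n_{i+1}=n_i^{2/3}$. For $0\le i<r^2$, apply a round with parameters $(\lceil2n_i^{1/3}\rceil,1,1)$ in place of $(\ell,b,\eta)$. Reset after every $r$ rounds.
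> 3. In the final system let $w(z)=(8K)^{\mathrm{depth}(z)}/\alpha(o\to z)$. Run $\lceil\kappa e^\Theta\log(4/\delta)\rceil$ trials. A trial takes steps from $o$, and is abandoned if a step returns nothing or $w$ exceeds $e^\Theta$. On reaching a finished node $z$, it stops and accepts with probability $w(z)e^{-\Theta}$.
> 4. Output the first accepted label. If there is none, or if the work budget runs out, output "fail".

Lines 1 and 2 only define nested procedures. No tree is built explicitly.

### 3.4 Limits of Robust Sampling

Golowich et al. (2026b, Theorem 1.1) show that, for binary actions and constant $\kappa$, no algorithm achieves error $1/10$ with $o(H^2/\log^2H)$ queries. With uniform $\pi_{\rm ref}$, this is the case $C_{\rm act}=2$ and $\varepsilon=\rho=0$ of our setting. The other two limits are elementary.

**Proposition 3.4.** *Let $\kappa=1$ and $C_{\rm act}=2$, and consider any algorithm making $T$ queries.*

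1. *For $\rho<H/2$, its error is at least $1-(T+1)2^{-\lfloor2\rho\rfloor}$ on some instance with $\varepsilon=0$.*
2. *For $\varepsilon<1$, its error is at least $\varepsilon-(T+1)2^{1-H}$ on some instance with $\rho=0$.*

By SMC we mean Algorithm 1 of Golowich et al. (2026a) with its first output option. It resamples $N$ particles independently, extends them by $\pi_{\rm ref}$, and weights them by $\widehat V(xa)/\widehat V(x)$.

**Proposition 3.5.** *There are instances with $\kappa=1$, $C_{\rm act}=2$, $\varepsilon=0$ and $\rho=H^{-1/4}$ on which SMC has error $1-o(1)$, uniformly over $1\le N\le2^{H/4}$.*

## 4 Discussion

For a constant-factor PRM, polynomial-query sampling remains possible up to a hack rate of $(\log H)^{1-o(1)}$, and is impossible beyond order $\log H$. The result is asymptotic. Its lower-order terms are large, and we have not run experiments. Three questions remain.

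- Can the dependence on the hack rate be improved to $e^{O(\rho)}$? What is the right dependence on $\kappa$ and $\delta$?
- Can accuracy on $\mathcal G$ be relaxed from a constant factor to a $\chi^2$ bound?
- Does a single round of auditing help with the PRMs used in practice?

## A Comparison with Prior Work

**SMC.** The closest result is Theorem 3.5 of Golowich et al. (2026a). It bounds the error of SMC through the tails of $\pi^\star_h/\widehat\pi_h$, where $\widehat\pi_h\propto\pi_{\rm ref}\widehat V$ on prefixes of length $h$. This tolerates rare underestimates. A rare overestimate, however, can dominate the normalizing constant of $\widehat\pi_h$. In Proposition 3.5, the ratio is exponentially large on the whole support of $\pi^\star_{H-1}$. Assumption 2.1 is weaker than their $L_\infty$ condition combined with action-level coverage. It is incomparable with their $\chi^2$ condition.

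Zhu and Lu (2026) and Golowich et al. (2026b) bound the error at every prefix. Huang et al. (2025) address hacking of an outcome reward when selecting among complete responses. In our setting the outcome reward is exact, and good responses may be exponentially rare.

**Backtracking and one-particle sampling.** The random walk of Sinclair and Jerrum (1989) assumes accuracy at every node. Rohatgi et al. (2025) also analyze it under moment bounds on $\widehat V/V^\star$ and its inverse, which rare large scores can violate. They show that one-particle sampling fails under constant-factor errors. To our knowledge, no earlier algorithm has a polynomial guarantee under Assumption 2.1 for constant $\kappa>1$ and constant $\rho>0$.

**Techniques.** Branching in place of resampling appears in Aldous and Vazirani (1994) and in the SMC-IND process of Golowich et al. (2026a). The latter paper also wraps SMC in rejection sampling. Using one particle system as a step of another is nested SMC (Naesseth et al., 2015). Crowds are a spine decomposition (Lyons et al., 1995), as in conditional SMC (Andrieu et al., 2010). Lemma B.3 is classical inverse sampling (Haldane, 1945; Dagum et al., 2000). The audits, the horizon reduction and the reset are, as far as we know, new.

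## B Technical Tools

**Lemma B.1.** *The four operations preserve (S1) and (S2). Marking preserves $\mathsf{len}$, $\mathsf{leak}$, $\mathsf{debt}$ and $\mathsf{surv}$. Contracting preserves $\mathsf{surv}$. Neither deleting nor contracting increases $\mathsf{debt}$.*

**Proof.** Identity (S1) multiplies along paths, and marks and discounts scale both sides equally.

For (S2), only marking needs an argument. Draw one mark for every original node, from the root down. The nodes whose marked version lies in $\mathcal S$ form an antichain. Apply (S2) to this antichain and take expectations.

The remaining claims hold because the new target walk is the old one with marks attached, killed at deleted nodes, or observed only at checkpoints. ∎

**Lemma B.2.** *Mark a system, delete some nodes, contract, and possibly mark and discount the new edges. Suppose that, for each checkpoint $z$ and each node $y'\ne z$ on a new edge out of $z$, the edges out of $z$ through $y'$ have total final weight at most $D\,Q(z\to y')$. Then the leak grows by a factor of at most $KD$.*

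**Proof.** Let $z$ be clean. Split each edge from $z$ to a dirty checkpoint at its first dirty node $y'$, and let $y$ be the parent of $y'$. By (1), these edges have total weight at most $\sum_yK\,P(z\to y)\lambda(y)D$. Multiply by $P(z)$ and sum over $z$. Each marked node $y$ occurs for only one $z$. ∎

**Lemma B.3.** *Let $X\in[0,U]$ have mean $M>0$. Draw independent copies of $X$, tossing a coin of bias $X/U$ for each, until $\iota$ heads appear. Let $I$ be the number of draws divided by $U\iota$.*

1. *The drawn copies have expected sum $U\iota$.*
2. *$1/I\in[M/2,2M]$ except with probability $2e^{-\iota/8}$.*
3. *If $M\ge1/\beta$, then $\mathbb E\min\{1,I/(2\beta)\}$ is within $e^{-\iota/16}$ of $1/(2\beta M)$.*

**Proof.** The number of draws is a sum of $\iota$ independent geometric variables with parameter $p=M/U$. So $\mathbb EI=1/M$ and $\mathbb E(IM)^2\le2$. Wald's identity gives (1).

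For (2), apply Chernoff bounds to the number of heads in $\lfloor\iota/(2p)\rfloor$ and $\lfloor2\iota/p\rfloor$ tosses. Each tail has probability at most $e^{-\iota/8}$.

For (3), the difference is at most
$$\mathbb E(IM/2-1)_+\le\tfrac12\sqrt{\mathbb E(IM)^2\cdot\mathbb P(IM>2)}\le e^{-\iota/16}.\qquad∎$$

## C Proof of Lemma 3.2

### C.1 Crowds and Estimates

In this subsection, nodes carry crowds but no verdicts.

**Lemma C.1.** *Grow the branching process from $L$ particles at a checkpoint $z$, and assign crowds as in Algorithm 1. The expected number of particles whose line of descent, with its crowds, equals the marked node $y$ is $L\,Q(z\to y)$. If we instead start one particle at a marked node $y^\circ$, and add the crowd of $y^\circ$ to every crowd, the expected number is $Q(y^\circ\to y)$.*

**Proof.** A potential particle of generation $s$ is indexed by an initial particle and by one of $B$ steps in each generation. There are $LB^s$ indices. For a fixed index, the indexed steps follow a given unmarked path with probability equal to its weight divided by $B^s$. Given this event, the other $L-1$ initial particles, and the other $B-1$ steps of each ancestor, evolve independently. They have exactly the law that defines the crowds. Now sum over indices. The second claim is proved in the same way. ∎

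Let $y$ have age $s$, crowd counts $(c_t)$ and level at most $j$. Unrolling (3) gives
$$M_j(y)=\sum_{y'\text{ boundary}}Q(y\to y')+\ell^{-j}\sum_{y'\text{ interior}}Q(y\to y').\tag{4}$$
The boundary consists of the first descendants that are ends or have age divisible by $\ell^j$. The interior consists of $y$ and the nodes before the boundary.

To estimate $M_j(y)$, grow the branching process from one particle at $y$, and let $N_t$ be its size at age $t$. A particle of age $t<L$ is an end exactly when $c_t+N_t>S$. Stop at the first age $\tau>s$ at which this holds, $\ell^j$ divides $\tau$, or $N_\tau=0$. Put
$$X=N_\tau+\ell^{-j}\sum_{s\le t<\tau}N_t.$$
Then $\mathbb EX=M_j(y)$ by Lemma C.1. Also $X\le BS+S\le2BS$, so
$$M_j\le2BS\quad\text{at every node.}\tag{5}$$

One run takes $B\sum_{t<\tau}N_t\le B\ell^jX$ steps. Apply Lemma B.3 with $U=2BS$. With at most $2B^2S\iota\ell^j$ expected steps, it provides either of two idealized operations.

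- The estimate $\widehat M_j=1/I$. Its idealized version is clamped to $[M_j/2,2M_j]$.
- A coin of bias $1/(2\beta M_j)$, provided $M_j\ge1/\beta$.

### C.2 Correctness and Cost of Algorithm 1

The selection probabilities in line 2 sum to at most $(BS+S)/(2BS)\le1$. The particles of the stopping generation are exactly the ends. By Lemma C.1 and (4), the selected line passes through a node $y$ with probability
$$\frac{L}{2BS}\,Q(z\to y)\,M_b(y).$$
Audits use fresh randomness. So the same formula, with $Q$ now including the verdict probabilities, gives the probability that line 3 stops at the checkpoint $y$.

An end has $M_b=1$ and a cut node has $M_b\ge1/\beta$, so the coin in line 4 is available. Hence $y$ is returned with probability $LQ(z\to y)/(4\beta BS)=Q(z\to y)/B'$. By Lemma B.1, the result is a system.

Line 3 may need crowds beyond the stopping generation. Crowds along a line are nested. In each later generation it is therefore enough to extend the largest crowd that has not yet reached size $S$. So growing the process and the crowds takes at most $BSL$ steps in total.

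A line has at most $L/\ell^{k-1}$ nodes of level $k$. Their estimates $\widehat M_k$ take at most $2bB^2S\iota\ell L$ expected steps over all levels. Only the last audited node needs more, namely at most $b$ operations of $2B^2S\iota L$ expected steps each. There are at most $L+b$ idealized operations. These terms sum to at most $4bB^2S\iota\ell L$, which proves item 4.

**Remark C.2.** Within the same cost bound we can do two further things.

- We can draw the marks of a given child of a marked node, directly from their definition.
- We can *resume* from a passing node $y$. Run Algorithm 1 from one particle at $y$, up to age $L$, adding the crowd of $y$ to all population counts. By Lemma C.1, this returns each next checkpoint $z'$ with probability $Q(y\to z')/(LB')$.

### C.3 The Leak

Let $M'(y)$ be the total weight from $y$ to the first checkpoints at or below it. It is $1$ at checkpoints and $0$ at deleted nodes. Put $D_k=\beta(12K)^{b-k}$. We prove, by downward induction on $k$, that a passing node $y$ of level $k$ has $M'(y)\le12KD_k$.

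Consider the first descendants $y'$ of $y$ that are checkpoints, are deleted, or have age divisible by $\ell^k$. Each satisfies $M'(y')\le D_kM_k(y')$:

- If $y'$ is deleted, then $M'(y')=0$.
- If $y'$ is an end, or a cut node of age divisible by $\ell^k$, then $M'(y')=M_k(y')=1$.
- Any other cut node has level at most $k$, so $M_k(y')\ge1/\beta$ and $M'(y')=1$.
- If $y'$ passes, its level exceeds $k$. Then $M_k(y')=1$, and $M'(y')\le D_k$ by induction. This case does not occur for $k=b$.

Since $y$ passes, $M_k(y)\le12K$. Iterating (3) now gives
$$M'(y)=\sum_{y'}Q(y\to y')M'(y')\le D_k\sum_{y'}Q(y\to y')M_k(y')\le D_kM_k(y)\le12KD_k.$$
Thus $M'\le D$ everywhere, and Lemma B.2 proves item 1.

### C.4 The Length

For a clean node $y$ of the input system, let $\Lambda(y)=\sum_{y'}P(y\to y')\lambda(y')$. The sum runs over $y$ and its descendants at distance less than $L$. Then
$$\sum_yP(y)\Lambda(y)\le L\cdot\mathsf{leak}.\tag{6}$$

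Each unfinished checkpoint on the target walk starts a segment. Every such segment but the last ends at an unfinished checkpoint, in one of three ways.

**Full length.** A segment of length $L$ accounts for $L$ unfinished nodes. The expected number of these segments is at most $\mathsf{len}/L$.

**A cut.** Let $y$ be clean and of level $k$. By (1), clean nodes contribute at most $K$ to each of the two terms of (4). Splitting the other paths at their first dirty node and using (5),
$$M_k(y)\le2K+2BSK\Lambda(y).$$
A cut node has $M_k(y)>3K$, and hence $\Lambda(y)>1/(2BS)$. By (6), the expected number of cuts is at most $2BSL\cdot\mathsf{leak}=8KBL^2\,\mathsf{leak}$.

**A large crowd.** Fix a clean checkpoint $y_0$, and condition on the unmarked continuation $y_1,y_2,\dots$ of the target walk. All crowds in the segment are contained in at most $2L$ independent branching processes. Of these, $L-1$ start at $y_0$, and one starts at each $y_i$ with $i<L$.

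At each age, sum $g$ over the clean particles of these processes. Count a process that has not yet started by the value of $g$ at its starting node. By (S1), this sum is a nonnegative supermartingale, and it starts at no more than $2L\kappa$. By the maximal inequality, the number of clean particles ever reaches $S$ with probability at most $2L\kappa^2/S\le1/2$.

By (1), a process started at $y_i$ produces a dirty particle within $L$ generations with probability at most $K\Lambda(y_i)$. So the segment ends through a large crowd with probability at most
$$\tfrac12+KL\Lambda(y_0)+K\sum_{i<L}\mathbb E[\Lambda(y_i)\mid y_0],$$
where $\Lambda=0$ after the walk dies. By (6), the expected number of these segments is at most $\mathsf{len}'/2+2KL^2\,\mathsf{leak}$.

Adding the three cases and the last segment,
$$\mathsf{len}'\le\mathsf{len}/L+1+\mathsf{len}'/2+10KBL^2\,\mathsf{leak}.$$
If $\mathsf{len}$ is finite, so is $\mathsf{len}'\le\mathsf{len}$, and rearranging proves item 2.

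### C.5 Survival

The bound on debt follows from Lemma B.1. If $b=1$, no node is deleted, so survival is unchanged.

If $b>1$, a deleted node $y$ has $M_j(y)<\eta/K$ for some $j$. By (4) and the lower bound in (1), the old target walk from a clean such node survives with probability less than $\eta$. Applying this at the first deleted node on the walk proves item 3. ∎

## D Proof of Lemma 3.3

Together, the $r$ rounds mark $\mathcal C$ and contract it to the checkpoints of round $r$. Each edge of $\mathcal C'$ is a path of at most $\Pi$ edges in the marked copy of $\mathcal C$.

For a marked node $y$, let $M(y)$ be the total weight from $y$ to the first round-$r$ checkpoints strictly below it. If $y$ is itself such a checkpoint, then $M(y)\le\Delta$, because a step of $\mathcal C'$ succeeds with probability $M(y)/\Delta$. Otherwise, applying Lemma 3.2(1) once per round gives $M(y)\le(48K^2)^r\le\Delta$.

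**The test.** Let $B_i=(64K^2)^iB$ and $W=\prod_iL_iB_i\le\Pi\Delta^r$. We can toss a coin of bias $M(y)/W$ with expected work at most $2rc'$. If $y$ is a round-$r$ checkpoint, take one step and keep the result with probability $\Delta/W$. Otherwise, start at $y$ and use Remark C.2 to do the following for $i=1,\dots,r$:

1. Draw the round-$i$ marks of the current node if it has none.
2. If it is a round-$i$ checkpoint, keep it with probability $1/(L_iB_i)$. If not, resume round $i$ from it.

The coin is heads if a node remains at the end.

Toss this coin $W\iota$ times, and call $y$ *suspect* if at least $3K\iota$ heads appear. In the idealized test, a node with $M\le2K$ is never suspect and a node with $M\ge4K$ always is. By Chernoff bounds, the real test differs from this with probability at most $e^{-\iota/8}$.

For each edge of $\mathcal C'$, test all its nodes except the last, and mark the edge with the outcome. Discount it by $1/\Delta$ if some node is suspect. This changes neither $\mathsf{len}$ nor $\mathsf{surv}$.

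**The leak.** Let $y'$ lie on an edge out of $z$. We claim that the edges out of $z$ through $y'$ now have total weight at most $4K\,Q(z\to y')$. This is immediate if $y'$ is the last node or $M(y')\le4K$. Otherwise all these edges are discounted, and $M(y')/\Delta\le1$. Lemma B.2 gives $\mathsf{leak}''\le4K^2\,\mathsf{leak}(\mathcal C)$. The case $y'=z$ shows that the total weight out of any node is now at most $4K$.

**The debt.** For clean $y$, let $\Lambda^*(y)$ be the expected sum of $\lambda$ along the marked target walk of $\mathcal C$, from $y$ until just before the next round-$r$ checkpoint. Splitting at the first dirty node gives $M(y)\le K+K\Delta\Lambda^*(y)$. So a suspect clean node has $\Lambda^*(y)>1/\Delta$.

In each segment of the walk, take the first node with $\Lambda^*>1/\Delta$ before the segment's endpoint, if there is one. These nodes occur at stopping times, and the stretches that define their values of $\Lambda^*$ are disjoint. Their expected number is therefore at most $\Delta\cdot\mathsf{leak}(\mathcal C)$. Each newly discounted edge contains one of them and adds $\log\Delta$ to the debt.

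**The new step.** Take $\Delta\iota$ steps of $\mathcal C'$ from $z$. Test each returned edge, and keep a newly discounted edge with probability $1/\Delta$. The expected number of kept copies of $z'$ is $\iota Q''(z,z')$. The total number $Y$ of kept nodes is binomial with mean at most $4K\iota$.

If $Y\le8K\iota$, return one kept node or nothing, giving each kept node probability $1/(8K\iota)$. Otherwise return nothing. This is a step with $B''=8K$, up to total variation
$$\frac{\mathbb E[Y\,\mathbb I\{Y>8K\iota\}]}{8K\iota}\le\mathbb P(Y\ge8K\iota)\le e^{-\iota}.$$
We count it as an idealized operation. The expected work is at most
$$\Delta\iota\big(c'+\Pi(1+2rc'W\iota)\big)+1\le4r\Delta^{r+1}\iota^2\Pi^2c'.\qquad∎$$

## E Proof of Theorem 3.1

Here $b$, $\ell$ and $L=\ell^b$ refer to line 1 of Algorithm 2. Note that $L^b\ge H$ and $L\le2^bH^{1/b}$.

**Leak, debt and survival.** The rounds of line 1 act on undiscounted systems. Together they multiply $B$ and the leak by $e^{O(b^2)}$. In line 2, both grow by $e^{O(r)}$ between resets. Each reset restores $B=8K$, and leaves the leak at most $4K^2$ times its value $r$ rounds earlier.

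Since $b^2$ and $r$ are $O(\sqrt u)$, there is an explicit $\Gamma=e^{O(\sqrt u)}$ such that every system in the construction has
$$B\le\Gamma,\qquad\mathsf{leak}\le\Gamma\rho.$$
By (2) and Lemmas 3.2 and 3.3, the final system has
$$\mathsf{debt}\le\bar d:=r\Gamma^2\rho\log\Gamma,\qquad\mathsf{surv}\ge1-\varepsilon-\delta/4.$$

**Length.** Let $A=2^b+4+180K\Gamma^2\rho$. Since $L\ge4$, after line 1 we have
$$\mathsf{len}\le H(2/L)^b+2(2+20K\Gamma^2L^2\rho)\le An_0.$$
Suppose that $\mathsf{len}\le(i+1)An_i$ after $i$ rounds of line 2. The next round has length between $2n_i^{1/3}$ and $3n_i^{1/3}$. After it,
$$\mathsf{len}\le(i+1)An_{i+1}+2+180K\Gamma^2\rho\,n_{i+1}\le(i+2)An_{i+1}.$$
For large $H$, the bounds $n_0\le H$ and $r^2\ge4u$ give $n_{r^2}\le2$. So the final system has $\mathsf{len}\le\bar m:=2(r^2+1)A$. Set
$$\Theta=\frac4\delta\big(\bar m\log(8K)+\bar d\big)=(1+\rho)e^{O(\sqrt u)},\qquad\iota=\lceil\log H+\Theta\rceil^2.$$

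**The output law.** Let $\mathcal F$ be the set of finished nodes $z$ that have no finished proper ancestor and satisfy $w(z)\le e^\Theta$. Since $w$ increases along paths, a trial accepts $z\in\mathcal F$ with probability $e^{-\Theta}Q(o\to z)/\alpha(o\to z)$. It therefore accepts the label $x$ with probability $q\nu(x)$, where $q=g(o)e^{-\Theta}$ and
$$\nu(x)=\frac1{g(o)}\sum_{z\in\mathcal F\text{ labelled }x}\frac{Q(o\to z)}{\alpha(o\to z)}.$$
By (S2), $\nu\le\pi^\star$. A clean finished node has $g=1$, so by (S1) each clean $z\in\mathcal F$ contributes exactly $P(z)$ to $\nu$.

The depth of the first finished node on the target walk equals the number of unfinished nodes before it. By Markov's inequality, the walk reaches a first finished node with $\log w>\Theta$ with probability at most $\delta/4$. Hence the total mass of $\nu$ satisfies $1-\varepsilon-\delta/2\le|\nu|\le1$. We may assume $|\nu|>0$, since otherwise the error bound is trivial.

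After $J\ge\kappa e^\Theta\log(4/\delta)$ trials, the output is $x$ with probability
$$\frac{\nu(x)}{|\nu|}\big(1-(1-q|\nu|)^J\big)\ge\nu(x)(1-e^{-qJ})\ge(1-\delta/4)\nu(x).$$
The first inequality uses concavity of $t\mapsto1-e^{-qJt}$. Both the output law and $\pi^\star$ dominate $(1-\delta/4)\nu$. So the idealized algorithm has error at most $\varepsilon+3\delta/4$.

**Cost.** Line 1 multiplies the cost of a step by at most
$$(16Kb\Gamma^2\iota\,\ell L^2)^b\le H^{2+1/b}(\Gamma\iota)^{O(u)}.$$
The lengths $L_i$ in line 2 satisfy $\prod_iL_i\le3^{r^2}n_0$, because $\sum_{i\ge0}\frac13(\frac23)^i=1$. The rounds contribute the third power of this product and the resets contribute its square. So line 2 multiplies the cost by at most $n_0^5(\Gamma\iota)^{O(u)}\le H^{10/b}(\Gamma\iota)^{O(u)}$.

A trial takes at most $\Theta+1$ steps. Using $u\log\Theta\le u^2+\Theta$, the expected total work is at most an explicit
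$$T_0=H^{2+11/b}e^{O(u^2+\Theta)}=H^{2+o(1)}\exp\big(\rho\,e^{O(\sqrt u)}\big).$$

**Removing the idealization.** Couple the real and idealized executions so that they agree until an idealized operation first differs. This happens with probability at most $2e^{-\iota/16}T_0$, which is below $\delta/8$ for large $H$. Set the work budget to $8T_0/\delta$. The idealized execution exceeds it with probability at most $\delta/8$. So the real algorithm has error at most $\varepsilon+\delta$ and makes $O(T_0)$ queries.

Finally, a base step never returns a prefix with $\widehat V=0$. Every returned response therefore has positive reward. ∎

## F Proofs of the Lower Bounds

**Proof of Proposition 3.4.** Let $\pi_{\rm ref}$ be uniform on $\{0,1\}^H$.

For item 1, let $k=\lfloor2\rho\rfloor$ and draw a uniform secret $s\in\{0,1\}^k$. Set $r^\star=\mathbb I\{a_{1:k}=s\}$, and set $\widehat V(a_{1:h})=2^{\min(h,k)-k}$ for $h<H$. Let $\mathcal G$ be the set of prefixes consistent with $s$. The PRM is exact on $\mathcal G$, the miss rate is $0$, and the hack rate is $k/2$. Only queries at complete responses depend on $s$, and each tests one guess. So the output has positive reward with probability at most $(T+1)2^{-k}$.

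For item 2, give reward $1$ to every response that starts with $0$. Among those that start with $1$, give one uniformly random response the reward $2^{H-1}\varepsilon/(1-\varepsilon)$, and give the others reward $0$. Let $\mathcal G$ consist of $\bot$ and the prefixes that start with $0$. Set $\widehat V=V^\star$ on $\mathcal G$, and $\widehat V=0$ on all other incomplete prefixes. Then $\rho=0$. The secret response has target probability $\varepsilon$, but it is output with probability at most $(T+1)2^{1-H}$.

In each case, some fixed secret achieves the bound. ∎

**Proof of Proposition 3.5.** Let $n=\lfloor H/2\rfloor$. The first $n$ actions are uniform bits, with sum $\sigma$. Action $n+1$ enters a trap with probability $\rho$, and later actions are deterministic. The reward is $2^\sigma$ outside the trap and $0$ inside it. Let $\mathcal G$ be the set of untrapped prefixes, and set $\widehat V=V^\star$ there. On trapped prefixes of length $h<H$, set $\widehat V=2^\sigma4^{h-n}$. For large $H$, Assumption 2.1 holds with the stated parameters.

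*Case $N<H^{1/3}$.* On the first $n$ steps, SMC weights the bit $1$ twice as much as the bit $0$. For these dynamics, Golowich et al. (2026a, Appendix C.6) show that a draw from the weighted population has law $\mathrm{Ber}(p_N)^{\otimes n}$, with $p_N\le\frac23-\frac4{27N}$. Later weights do not depend on these bits, so any output inherits this law. Under $\pi^\star$ the law is $\mathrm{Ber}(2/3)^{\otimes n}$. The two means of $\sigma$ differ by $\Omega(H^{2/3})$, and Hoeffding's inequality gives error $1-o(1)$.

*Case $N\ge H^{1/3}$.* Let $k_h$ be the number of trapped particles at step $h$, and put $f_h=(N-k_h)/(k_h+1)$. For $k\sim\mathrm{Bin}(N,p)$, the identity $\binom Nk\frac{N-k}{k+1}=\binom N{k+1}$ gives
$$\mathbb E\frac{N-k}{k+1}\le\frac{1-p}p.$$
Hence $\mathbb Ef_{n+1}\le1/\rho$. For $n<h<H$, a trapped particle has four times the weight of an untrapped one. So on $\{k_h\ge1\}$,
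$$\mathbb E[f_{h+1}\mid k_h]\le\frac{N-k_h}{4k_h}\le\frac{f_h}2.$$
The state $k_h=0$ is absorbing and has $f_h=N$. Thus $f_h$ is a supermartingale, and $\mathbb P(k_H=0)\le1/(\rho N)$.

Also $\mathbb E[f_H\mathbb I\{k_H\ge1\}]\le2^{n+1-H}/\rho$, and $f_H\ge1/N$ whenever $k_H<N$. Therefore
$$\mathbb P(k_H<N)\le\frac1{\rho N}+\frac{N2^{n+1-H}}\rho=o(1).$$
With probability $1-o(1)$, every final particle has reward zero. ∎
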